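# SPARSITY UNDER COLLABORATIVE BOOTSTRAPPING: LINEAR OR QUADRATIC?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A LASSO fit to $m$ measurements never needs more than $m$ features. Bagging gives up this guarantee. JOBS, which couples $K$ bootstrap samples of size $L$ through a row-sparsity penalty, was designed to restore sparsity. We ask how many features JOBS actually selects.

In the worst case the answer is $m(m+1)/2$, and this occurs on open sets of data where Bagging selects at most $m$. However, the worst case is fragile. If the row penalties are multiplied by independent factors $\xi_i^{\varepsilon}$, with $\xi_i$ uniform on $(0,1)$, then the exact solution has at most $(1+2/\varepsilon)m$ features in expectation, for all data and all $K$. The same holds for the multi-task LASSO, whose known bounds are quadratic.

Gaussian sensing matrices need no perturbation. The expected number of false features is at most $\min\{m,L\sqrt K,L\sqrt m\}$ up to logarithms, and pure noise attains this order. In contrast, Bagging with polynomially many samples selects almost every feature from pure noise.

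## 1 INTRODUCTION

In sparse regression one observes $y=Ax^\star+z$, where $A\in\mathbb R^{m\times n}$, $x^\star$ is sparse and $z$ is noise. The LASSO (Tibshirani, 1996) has a sparsity guarantee that requires no model. For all data and all penalty levels, it has a solution with at most $m$ nonzero entries (Tibshirani, 2013).

Bagging (Breiman, 1996) averages $K$ LASSO fits on bootstrap samples of size $L$, so its support is only bounded by $KL$. Bolasso (Bach, 2008) intersects the supports instead. JOBS (Liu et al., 2018; Anonymous, n.d.) fits all samples together under an $\ell_{1,2}$ penalty. In the simulations of Anonymous (n.d.) it is sparser than Bagging, which is presented as one of its main advantages. The accompanying theorems, however, concern recovery error. Forcing $K$ estimates to share a support does not say how large that support is.

Two general bounds are available. A group LASSO has a solution with no more active groups than observations (Liu & Zhang, 2009), which gives $KL$ again. For the multi-task LASSO, Shenouda et al. (2024) bound the number of active rows by the product of the ranks of the design and the responses, which can be $m^2$. Quadratic bounds are also classical in optimal design (Pukelsheim, 1993), which Sagnol & Pauwels (2019) connect to the group LASSO. Smaller supports are known under recovery conditions on the matrix and the signal, with a penalty above the noise level (Lounici et al., 2011; Heckel & Bölcskei, 2012; Wang et al., 2013). Spectral sparsification (Batson et al., 2012) gives approximate solutions of linear size, but does not control the exact minimizer.

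To our knowledge, no near-linear bound was known for the exact minimizer with many columns and an arbitrary penalty level. We prove two such bounds, and show that none holds for all data without randomization. Table 1 summarizes the results.

| Selected features | $\ell_1$ min. | Bagging | JOBS |
|---|---|---|---|
| Arbitrary data, sparsest solution | $\le m$ | $\le KL$ | $\le m(m+1)/2$ |
| Data of Theorem 2, large $K$ | $\le m$ | $\le m$ | $=m(m+1)/2$ |
| Arbitrary data, random penalties | $\le m$ | $\le KL$ | $\le(1+2/\varepsilon)m$ |
| Gaussian $A$, pure noise, small penalty | $\le m$ | $\ge0.99n$ for large $K$ | $\tilde\Theta(\min\{m,L\sqrt K,L\sqrt m\})$ |

Table 1: Support sizes. The last two rows are expectations, and $\tilde\Theta$ hides powers of $\log(nK)$.

**NOTATIONS:** The columns of $A$ are $a_1,\dots,a_n$. The $j$-th bootstrap sample is described by the $L\times m$ matrix $R_j$ that extracts the sampled rows. Its vector of multiplicities is $d_j=R_j^T\mathbf 1$, and $S_j$ is the support of $d_j$. Square brackets select rows. A matrix $X\in\mathbb R^{n\times K}$ has columns $x_j$ and rows $X[i]\in\mathbb R^K$, and $\|X\|_{1,2}=\sum_i\|X[i]\|$. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between lines.

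**The method:** For penalties $\lambda_i>0$, consider

$$\min_X\ \sum_{i=1}^n\lambda_i\|X[i]\|+\frac12\sum_{j=1}^K\|R_j(y-Ax_j)\|^2. \tag{1}$$

JOBS takes $\lambda_i=\lambda$ and returns the column average $x^J$. Bagging solves a separate LASSO for each sample and returns the average $x^B$. Feature $i$ is *selected* if $X[i]\neq0$ for some minimizer of (1). We write $N$ for the number of selected features, so $\|x^J\|_0\le N$.

## 2 THEORETICAL RESULTS

### 2.1 Worst-Case Sparsity of JOBS

**Definition 1 (Sampling rank)** *The sampling rank $D$ is the rank of the linear map $\Phi:\Delta\mapsto((\Delta d_j)[S_j])_{j\le K}$ on symmetric $m\times m$ matrices.*

**Theorem 2 (JOBS: worst case)** *Fix the samples and $\lambda>0$.*

*(i) For all $(A,y)$, some minimizer has at most $m(m+1)/2$ nonzero rows.*

*(ii) Suppose $\sum_jd_j[p]^2<K$ for every row $p$, and let $n=D+m$. On a nonempty open set of data $(A,y)$, every JOBS solution has $\|x^J\|_0=D$, while Bagging has $\|x^B\|_0\le m$ at every penalty level.*

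*(iii) If the $d_j$ are linearly independent, then $D\ge\sum_j|S_j|-\binom K2$. For bootstrap samples with $2\le L\le m/2$, with probability tending to one as $K\to\infty$, the hypothesis of (ii) holds and $D=m(m+1)/2$.*

Part (i) is the Carathéodory argument from optimal design. Parts (ii) and (iii) show that it is sharp even though all samples share one response vector. They also show that JOBS can be denser than Bagging by a factor of order $m$. The proof is in Appendix B.

### 2.2 A Leave-One-Out Inequality

For a minimizer of (1), put

$$r_j=R_j(y-Ax_j),\qquad w_j=R_j^Tr_j,\qquad W=(w_1,\dots,w_K).$$

These do not depend on the minimizer. Let $W^{(i)}$ be the same matrix for the problem with feature $i$ deleted, and define the *score* $\theta_i=\|W^{(i)T}a_i\|$. Feature $i$ is selected if $\theta_i>\lambda_i$, and is not selected if $\theta_i<\lambda_i$ (Appendix A).

**Proposition 3 (Total margin)** *For all data, samples and penalties,*

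$$\sum_{i=1}^n\left(\frac{\theta_i-\lambda_i}{\theta_i+\lambda_i}\right)_+\le\operatorname{rank}A. \tag{2}$$

Thus, whenever far more than $m$ features are selected, most of them are selected by a very small margin.

### 2.3 Sparsity of JOBS with Random Penalties

**Theorem 4 (JOBS: random penalties)** *Let $\varepsilon>0$ and $\lambda_i=\lambda\xi_i^{\varepsilon}$, with $\xi_i$ independent and uniform on $(0,1)$. For all $A$, $y$, $\lambda>0$ and all samples,*

$$\mathbb EN\le\left(1+\frac2\varepsilon\right)\operatorname{rank}A. \tag{3}$$

*Both (2) and (3) remain true if each column has its own response vector and the $R_j$ are arbitrary matrices. In particular, they hold for the multi-task LASSO.*

The bound does not involve $n$, $K$, $\lambda$ or a condition number. The perturbation can be slight. With $\varepsilon=\delta/(2\log n)$, all penalties lie in $[e^{-\delta}\lambda,\lambda]$ with probability at least $1-1/n$, and $\mathbb EN\le(1+4\delta^{-1}\log n)m$.

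Meinshausen & Bühlmann (2010) randomized LASSO penalties to obtain selection consistency. Showing that small margins are unlikely by conditioning on all but one coefficient is standard in smoothed analysis (Beier & Vöcking, 2006). Counting active constraints through leave-one-out violations is the idea of the sampling lemma of Gärtner & Welzl (2001). The new ingredient is (2). Both results are proved in Appendix C.

### 2.4 Sparsity of JOBS with Gaussian Measurements

In the *Gaussian model*, $A$ has independent $\mathcal N(0,1)$ entries, $x^\star$ is fixed and $s$-sparse, and $z\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$. The matrix, the noise and the bootstrap samples are independent. Put

$$\ell=\log(nK),\qquad Q=\min\{m,\ L\sqrt K,\ L\sqrt m\}.$$

We assume $C_0\ell\le L\le m\le n/4$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 5 (JOBS: Gaussian support size)** *Consider JOBS with equal penalties in the Gaussian model.*

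*(i) For every $\lambda>0$, $\ \mathbb EN\le s+CQ\ell^3$.*

*(ii) If $x^\star=0$ and $\sigma=1$, then $\ \liminf_{\lambda\to0}\mathbb EN\ge cQ/\ell^4$.*

Here the randomness of the columns replaces that of the penalties. The terms $L\sqrt K$ and $L\sqrt m$ come from chi-square fluctuations of the scores. The term $m$ is particular to JOBS. Since all samples come from one data set, the vectors $w_j$ have a common component, and this makes the scores fluctuate more. The proofs are in Appendices D and E.

### 2.5 Sparsity of Bagging with Gaussian Measurements

**Theorem 6 (Bagging: Gaussian support size)** *For every $B\ge1$ there is $C_B$ with the following property. In the Gaussian model with $x^\star=0$ and $\sigma=1$, if*

$$K\ge n^{C_B},\qquad L\ge C_B\ell^5,\qquad 0<\lambda\le B\sqrt{L\log n},$$

*then $\mathbb E\|x^B\|_0\ge0.99\,n$.*

This range includes the usual choice $\lambda\asymp\sqrt{L\log n}$. The proof is in Appendix F.

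**JOBS vs Bagging bounds:** When $K$ is a sufficiently large power of $n$, Bagging selects almost all features. JOBS, on the same samples, selects $O(m\log^3n)$ in expectation at any fixed penalty. This confirms the reported sparsity advantage for Gaussian designs, while Theorem 2 shows that it can reverse for other designs.

### 2.6 Effect of the Parameters $(L,K)$

Up to logarithms, the pure-noise support of JOBS at small penalty first grows like $\sqrt K$ and then saturates. If $L\ge\sqrt m$, it saturates at $m$ features once $K\approx(m/L)^2$. If $L\le\sqrt m$, it saturates at $L\sqrt m$ features once $K\approx m$. So for large $K$, reducing $L$ changes the order of the support only after $L$ falls below $\sqrt m$.

## 3 CONCLUSION

We have determined the support size of JOBS in three settings. (i) The worst case is exactly $m(m+1)/2$, and JOBS can then be much denser than Bagging. (ii) Random penalties give a linear bound for all data, also for the multi-task LASSO. (iii) For Gaussian designs the order is $\min\{m,L\sqrt K,L\sqrt m\}$ up to logarithms, whereas Bagging can select nearly everything.

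We have not determined the logarithmic factors in (iii). Those bounds describe large problems and are not numerically informative at the sizes of the original simulations.

## REFERENCES

Anonymous. Sparse recovery via bootstrapping: collaborative or independent? Manuscript under double-blind review, n.d.

F. Bach. Bolasso: model consistent Lasso estimation through the bootstrap. *ICML*, 2008.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

L. Breiman. Bagging predictors. *Machine Learning*, 1996.

E. Candès. The restricted isometry property and its implications for compressed sensing. *C. R. Math.*, 2008.

D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 1998.

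B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

S. Haghighatshoar and G. Caire. Multiple measurement vectors problem: a decoupling property and its applications. arXiv:1810.13421, 2018.

R. Heckel and H. Bölcskei. Joint sparsity with different measurement matrices. *Allerton*, 2012.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

H. Liu and J. Zhang. Estimation consistency of the group Lasso and its applications. *AISTATS*, 2009.

L. Liu, S. P. Chin, and T. D. Tran. JOBS: joint-sparse optimization from bootstrap samples. arXiv:1810.03743, 2018.

K. Lounici, M. Pontil, S. van de Geer, and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 2011.

N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Stat. Soc. B*, 2010.

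F. Pukelsheim. *Optimal Design of Experiments*. Wiley, 1993.

G. Sagnol and E. Pauwels. An unexpected connection between Bayes A-optimal designs and the group lasso. *Statistical Papers*, 2019.

J. Shenouda, R. Parhi, K. Lee, and R. Nowak. Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. *JMLR*, 2024.

R. Tibshirani. Regression shrinkage and selection via the Lasso. *J. R. Stat. Soc. B*, 1996.

R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.*, 2013.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

W. Wang, Y. Liang, and E. Xing. Sharp threshold for multivariate multi-response linear regression via block regularized Lasso. arXiv:1307.7993, 2013.

## APPENDIX A: PRELIMINARY RESULTS

### A.1 Optimality conditions

The residuals $r_j$ are unique because the loss is strictly convex in the fitted values. A matrix $X$ is optimal exactly when there are weights $\eta_i\ge0$ such that

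$$X[i]=\eta_iW^Ta_i,\qquad \|W^Ta_i\|\le\lambda_i,\quad\text{with equality if }\eta_i>0. \tag{4}$$

This weight representation is standard; see, e.g., Haghighatshoar & Caire (2018). Put

$$G=\sum_i\eta_ia_ia_i^T,\qquad H_j=I+R_jGR_j^T,\qquad M=WW^T.$$

Then $Ax_j=Gw_j$, and hence $H_jr_j=R_jy$.

If $\theta_i<\lambda_i$, a solution without feature $i$, padded with a zero row, satisfies (4). So $W=W^{(i)}$, and $i$ is not selected. Conversely, if some minimizer has $X[i]=0$, then $W=W^{(i)}$ and $\theta_i\le\lambda_i$. Therefore $\theta_i>\lambda_i$ forces $\eta_i>0$ in every minimizer.

With equal penalties, (4) also gives

$$\sum_j\langle y,w_j\rangle=\sum_j\|r_j\|^2+\lambda\|X\|_{1,2}. \tag{5}$$

### A.2 Gaussian estimates

Let $a$ be a standard Gaussian vector. Facts (F1) and (F3) are in Vershynin (2018), and (F2) is due to Laurent & Massart (2000).

- **(F1)** A 1-Lipschitz function of $a$ deviates from its mean by $t$, in a given direction, with probability at most $e^{-t^2/2}$. The extreme singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, have means in $[\sqrt p-\sqrt q,\sqrt p+\sqrt q]$.
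- **(F2)** For $M\succeq0$, each of the events $a^TMa>\operatorname{tr}M+2\sqrt t\|M\|_F+2t\|M\|$ and $a^TMa<\operatorname{tr}M-2\sqrt t\|M\|_F$ has probability at most $e^{-t}$.
- **(F3)** If $v_1,\dots,v_p$ have mutual distances at least $\delta$, then $\mathbb E\max_j\langle a,v_j\rangle\ge c\delta\sqrt{\log p}$.

In the Gaussian model, "w.h.p." means with probability at least $1-Ce^{-3\ell}$. Set

$$k=\lfloor c_0L/\ell\rfloor,\qquad q=\lceil200\ell\rceil,\qquad h=\lceil C_1L\ell^3\rceil,$$

with $c_0$ small and $C_1$ large. Taking $C_0$ large ensures that $k\ge1$ and that $n$ and $\ell$ exceed any prescribed constant. The following events hold w.h.p.

- **(E1)** Each sample has at least $L/4$ rows of multiplicity one, and all multiplicities are at most $C\ell$.
- **(E2)** Every $p\times p'$ submatrix of $A$ has squared norm at most $C(p+p')\ell$. Also $\sum_{i'\ne i}a_{i'}a_{i'}^T\succeq(n/9)I$ for each $i$.
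- **(E3)** For $S\in\{S_1,\dots,S_K,\{1,\dots,m\}\}$, $t\in\mathbb R$ and $2k$-sparse $x$, the quantity $\|(ty-Ax)[S]\|^2$ is within a factor $2$ of $|S|(\|tx^\star-x\|^2+t^2\sigma^2)$.
- **(E4)** For every set $T$ of $h$ features, every $q$-dimensional subspace of $\mathbb R^m$ supported on at most $qL$ coordinates contains a unit vector $v$ with $\sum_{i\in T}\langle a_i,v\rangle^2\ge h/4$.

For (E1), the expected number of rows of multiplicity one is at least $L/e$, and the bounded differences inequality applies. Moreover $\mathbb P(d_j[p]\ge t)\le1/t!$.

Events (E2) and (E3) follow from (F1) and a union bound. For (E3), first whiten the independent Gaussian rows formed by $y$ and a fixed set of $2k$ columns. There are at most $(K+1)n^{2k}$ choices, and given (E1) each fails with probability at most $2e^{-cL}$.

For (E4), let $Z$ be an $h\times p$ Gaussian matrix with $q\le p\le qL\le h/16$. The minimum of $\|ZP\|_F$ over orthogonal projections $P$ of rank $q$ is 1-Lipschitz, and its mean is at least $\frac34\sqrt{qh}$. It falls below $\frac12\sqrt{qh}$ with probability at most $e^{-qh/32}\le e^{-6h\ell}$. There are at most $e^{2h\ell}$ submatrices to consider.

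Finally, summing the squared constraints in (4) and using (E2) gives

$$\operatorname{tr}M\le9\lambda^2. \tag{6}$$

This also holds when one feature is deleted, and when only one sample is used.

## APPENDIX B: PROOF OF THEOREM 2

**(i)** Symmetric matrices form a space of dimension $m(m+1)/2$. By the conic Carathéodory theorem, $G=\sum_i\tilde\eta_ia_ia_i^T$ with $\tilde\eta\ge0$ supported on at most that many of the indices where $\eta_i>0$. The rows $\tilde\eta_iW^Ta_i$ give the same fitted values and satisfy (4).

**(ii)** Take $y=\mathbf 1$. By hypothesis, there is $\gamma>\lambda/\sqrt K$ with $\gamma^2\sum_jd_j[p]^2<\lambda^2$ for all $p$. The matrices $bb^T$, for $b$ in any nonempty open set, span the symmetric matrices. We can therefore choose $b_1,\dots,b_D$ arbitrarily close to $\mathbf 1$ with the $\Phi(b_ib_i^T)$ linearly independent.

For $t>0$, define

$$G=t\sum_ib_ib_i^T,\qquad w_j=R_j^T(I+R_jGR_j^T)^{-1}R_jy,\qquad a_i=\frac{\lambda b_i}{\|W^Tb_i\|}.$$

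Append the $m$ columns $\gamma e_p$. As $t\to0$, we have $w_j\to d_j$, so each $a_i$ is close to $\lambda\mathbf 1/(L\sqrt K)$. Choosing the $b_i$ close to $\mathbf 1$ and then $t$ small gives

$$\langle a_i,w_j\rangle>0,\qquad \gamma\|W^Te_p\|<\lambda,\qquad L\|a_i\|_\infty<\gamma.$$

Define $\eta_i>0$ by $\eta_ia_ia_i^T=tb_ib_i^T$, and give the appended columns weight zero. The matrix with rows $\eta_iW^Ta_i$ has residual matrix $W$ and satisfies (4). Its first $D$ rows are entrywise positive.

Any other minimizer has weights supported on the same $D$ features, and its matrix $\tilde G$ satisfies $((\tilde G-G)w_j)[S_j]=0$ for all $j$. For small $t$, the linear independence above persists with $w_j$ in place of $d_j$. Hence the minimizer is unique.

On $S_j$, each $a_i$ is a combination of the columns $\gamma e_p$, $p\in S_j$, with coefficients of $\ell_1$ norm less than one. Substituting this combination preserves the fit and lowers the penalty. Thus no LASSO on any sample uses the first $D$ features.

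This last property is stable under small perturbations of $A$. Minimizers of nearby JOBS problems converge to the unique minimizer above, so the positive entries and the strict constraints also persist.

**(iii)** Suppose the $d_j$ are independent. After a change of basis, the image of $\Delta\mapsto(\Delta d_j)_j$ is seen to consist of all $(v_j)_j$ with $\langle v_j,d_{j'}\rangle=\langle v_{j'},d_j\rangle$ for all $j,j'$. It has codimension $\binom K2$, and projecting onto a subset of coordinates cannot increase codimension.

As $K\to\infty$, every possible sample appears with probability tending to one. If $\Phi(\Delta)=0$, the samples with one distinct row force the diagonal of $\Delta$ to vanish. Those with two distinct rows then force $\Delta=0$. Finally,

$$K^{-1}\sum_jd_j[p]^2\to L/m+L(L-1)/m^2\le3/4. \qquad\blacksquare$$

## APPENDIX C: PROOFS OF PROPOSITION 3 AND THEOREM 4

Fix a minimizer and define its leverages

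$$\tau_{ij}=\eta_i\,a_i^TR_j^TH_j^{-1}R_ja_i,\qquad \tau_i=\max_j\tau_{ij}.$$

Let $t_i=\eta_ia_i^TG^+a_i\le1$. Then $\eta_ia_ia_i^T\preceq t_iG$, so $\eta_iR_ja_ia_i^TR_j^T\preceq t_iH_j$ and $\tau_{ij}\le t_i$. Taking traces,

$$\tau_i\le1,\qquad \sum_i\tau_i\le\operatorname{rank}A,\qquad \sum_i\tau_{ij}=\operatorname{tr}(I-H_j^{-1})\le L. \tag{7}$$

**Lemma 7 (Margin and leverage)** *If $\theta_i>\lambda_i$, then*

$$\frac{\theta_i-\lambda_i}{\theta_i+\lambda_i}\le\tau_i,\qquad (1-\tau_i)^2(\theta_i^2-\lambda_i^2)\le4\sum_j\tau_{ij}\langle a_i,w_j\rangle^2. \tag{8}$$

*Proof.* Use primes for a solution with feature $i$ deleted, so $\eta_i'=0$. Since $H_jr_j=H_j'r_j'$, expansion gives

$$(r_j'-r_j)^T(H_j+H_j')(r_j'-r_j)=r_j'^T(H_j-H_j')r_j'-r_j^T(H_j-H_j')r_j.$$

Summed over $j$, the right side equals

$$\sum_{f=1}^n(\eta_f-\eta_f')\left(\|W'^Ta_f\|^2-\|W^Ta_f\|^2\right).$$

For $f\ne i$, condition (4) makes the last factor nonpositive when $\eta_f>0$ and nonnegative when $\eta_f'>0$. So these terms are nonpositive. With $\kappa=\theta_i^2-\lambda_i^2$, we obtain

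$$\sum_j(r_j'-r_j)^TH_j(r_j'-r_j)\le\eta_i\kappa.$$

Put $u=W^Ta_i$ and $\delta=(W'-W)^Ta_i$. Cauchy–Schwarz in the $H_j$ inner product gives $\sum_j\delta_j^2/\tau_{ij}\le\kappa$. Terms with $\tau_{ij}=0$ have $\delta_j=0$ and are omitted. In particular,

$$(\theta_i-\lambda_i)^2\le\|\delta\|^2\le\tau_i\kappa,$$

which is the first claim. The second follows from

$$\kappa=2\langle u,\delta\rangle+\|\delta\|^2\le2\Big(\kappa\sum_j\tau_{ij}u_j^2\Big)^{1/2}+\tau_i\kappa. \qquad\blacksquare$$

Proposition 3 follows by summing the first inequality in (8) and using (7).

For Theorem 4, note that $\theta_i$ does not depend on $\xi_i$, so ties have probability zero. Condition on the other penalties and on $\lambda_i<\theta_i$. Then $\lambda_i$ is distributed as $\min\{\lambda,\theta_i\}\,\xi^\varepsilon$, with $\xi$ uniform. The function $t\mapsto(1-t)/(1+t)$ is decreasing and convex, and $\mathbb E\xi^\varepsilon=1/(1+\varepsilon)$. Jensen's inequality gives

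$$\mathbb E\left(\frac{\theta_i-\lambda_i}{\theta_i+\lambda_i}\right)_+\ge\frac{\varepsilon}{2+\varepsilon}\,\mathbb P(i\text{ is selected}).$$

Summing over $i$ and applying (2) proves (3). Neither proof uses a common response or the special form of $R_j$. $\blacksquare$

## APPENDIX D: PROOF OF THEOREM 5(i)

We first bound the number of features with a given margin. We then show that a selected false feature is likely to have that margin.

**Lemma 8 (Few large margins)** *On (E2) and (E4), for every $\beta>0$,*

$$\#\{i:\theta_i^2>(1+\beta)\lambda^2\}\le CL\ell^3+CL\ell/\beta.$$

*Proof.* By (7), $\sum_i\tau_{ij}\langle a_i,w_j\rangle^2$ is at most the sum of the $L$ largest values of $\langle a_i,w_j\rangle^2$. Since $w_j$ has at most $L$ nonzero entries, (E2) bounds this by $CL\ell\|w_j\|^2$. By (6) and (8), at most $CL\ell/\beta$ of the counted features have $\tau_i\le1/2$.

It remains to show that fewer than $h+25q^2$ features have $\tau_i>1/2$. Suppose otherwise. Let $T$ index the $h$ largest weights, and let $\eta_*>0$ be the smallest of these. Choose $25q^2$ features outside $T$ with $\tau_i>1/2$.

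For each of them, take $j$ with $\tau_{ij}>1/2$ and put $v_i=R_j^TH_j^{-1}R_ja_i$. This vector has at most $L$ nonzero entries, and

$$0<v_i^TGv_i\le\langle a_i,v_i\rangle=\tau_{ij}/\eta_i.$$

After rescaling, $v_i^TGv_i=1$ and $\eta_i\langle a_i,v_i\rangle^2>1/2$.

Consider the matrix $(\sqrt{\eta_f}\langle a_f,v_i\rangle)_{f,i}$ indexed by the chosen features. Its columns have norm at most one, and its diagonal entries exceed $1/\sqrt2$. In a uniformly random $q\times q$ principal submatrix, the expected sum of squared off-diagonal entries is at most $1/25$. So some principal submatrix, indexed by $J$, has least singular value greater than $1/2$.

The vectors $v_i$, $i\in J$, therefore span a $q$-dimensional space supported on at most $qL$ coordinates. For a unit vector $v=\sum_{i\in J}c_iv_i$,

$$\eta_*\sum_{f\in T}\langle a_f,v\rangle^2\le v^TGv\le q\sum_{i\in J}c_i^2\le4q\sum_{i\in J}\eta_i\langle a_i,v\rangle^2\le C\eta_*q^2L\ell,$$

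where the last step uses (E2). For large $C_1$, this contradicts (E4). $\blacksquare$

**Lemma 9 (Alignment of residuals)** *On (E1)–(E3), the full problem and each problem with one feature deleted satisfy*

$$\|M\|\ge\frac{cL}{m\ell}\operatorname{tr}M.$$

*Proof.* Put $\rho^2=\sum_j\|r_j\|^2$, which we may assume positive. Let $t$ be the $k$-th largest row norm of $X$. Obtain $X''$ by shrinking every row of norm above $t$ to norm $t$, and put $X'=X-X''$ and $b=\|X''\|_{1,2}$. Then $X'$ has at most $k$ nonzero rows, $b\ge kt$, and $\|X\|_{1,2}=\|X'\|_{1,2}+b$.

Let $\bar x$ be the column average of $X'$, and let $v=y-A\bar x$. By (4),

$$\sum_j\langle A\bar x,w_j\rangle\le\lambda\sqrt K\|\bar x\|_1\le\lambda\|X'\|_{1,2}.$$

Subtracting this from (5) gives

$$\rho^2+\lambda b\le\sum_j\langle v,w_j\rangle\le\sqrt K\,\|v\|\,\|M\|^{1/2}. \tag{9}$$

As in Candès (2008), split the rows of $X''$ into groups of $k$, in decreasing order of norm. The Frobenius norms of the groups sum to at most $\sqrt k\,t+b/\sqrt k\le2b/\sqrt k$. Hence (E3) gives $\sum_j\|(Ax_j'')[S_j]\|^2\le C\ell b^2$. By convexity and (E3) again,

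$$K\|v\|^2\le\sum_j\|y-Ax_j'\|^2\le\frac{16m}L\sum_j\|(y-Ax_j')[S_j]\|^2\le\frac{Cm}L(\rho+\sqrt\ell\,b)^2.$$

Together with (9), this yields $\|M\|\ge c(L/m)\min\{\rho^2,\lambda^2/\ell\}$. The claim follows because $\operatorname{tr}M\le C\ell\rho^2$ by (E1), and $\operatorname{tr}M\le9\lambda^2$ by (6). $\blacksquare$

Now fix $i\notin\operatorname{supp}x^\star$. The column $a_i$ is independent of $M_i=W^{(i)}W^{(i)T}$, and $\theta_i^2=a_i^TM_ia_i$. In particular, $\mathbb P(\theta_i=\lambda)=0$. Put $\nu=\min\{m,K\}$. We claim that

$$\mathbb P(\theta_i>\lambda)\le C\,\mathbb P\big(\theta_i^2>(1+\beta)\lambda^2\big)+Ce^{-3\ell} \tag{10}$$

both for $\beta=1/(\ell\sqrt\nu)$ and for $\beta=cL/(m\ell^2)$.

*First choice.* Since $M_i$ has rank at most $\nu$, the score $\theta_i^2$ is a $\chi_\nu^2$ variable times an independent nonnegative factor. The ratio of the density of $\chi^2_\nu/(1+\beta)$ to that of $\chi^2_\nu$ at $t$ is

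$$(1+\beta)^{\nu/2}e^{-\beta t/2}\ge\exp\big(-\nu\beta^2/4-\beta(t-\nu)/2\big).$$

This is at least $e^{-7}$ for $t\le\nu+12\ell\sqrt\nu$. By (F2), larger values of $t$ have probability at most $e^{-3\ell}$. This proves (10).

*Second choice.* The $\chi_1^2$ density $f$ has $f(t+1)/f(t)$ increasing for $t>0$. Therefore $\mathbb P(\chi_1^2>t+1)\ge\mathbb P(\chi_1^2>1)\,\mathbb P(\chi_1^2>t)$ for all real $t$. Applying this along a leading eigenvector of $M_i$, with the other coordinates of $a_i$ fixed, gives

$$\mathbb P(\theta_i^2>\lambda^2+\|M_i\|\mid M_i)\ge0.3\,\mathbb P(\theta_i>\lambda\mid M_i).$$

If $\operatorname{tr}M_i\le\lambda^2/(13\ell)$, the last probability is at most $e^{-3\ell}$ by (F2). Otherwise, Lemma 9 gives $\|M_i\|\ge cL\lambda^2/(m\ell^2)$, except for a set of values of $M_i$ of probability at most $Ce^{-3\ell}$. This proves (10) again.

Sum (10) over $i$ with the larger of the two values of $\beta$, and apply Lemma 8. The exceptional events contribute at most $Cne^{-3\ell}$. Thus

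$$\mathbb EN\le s+CL\ell^3+C\min\{L\sqrt\nu\,\ell^2,\ m\ell^3\}\le s+CQ\ell^3. \qquad\blacksquare$$

## APPENDIX E: PROOF OF THEOREM 5(ii)

As $\lambda\to0$, the minimizers of (1) are bounded, and their limit points solve

$$\min\|X\|_{1,2}\quad\text{subject to}\quad(Ax_j)[S_j]=y[S_j]\ \text{ for all }j. \tag{11}$$

By Fatou's lemma, it suffices to show that, with probability at least $1/2$, every solution $X$ of (11) has at least $cQ/\ell^4$ nonzero rows. Call this number $N_X$.

Almost surely $N_X\ge|S_1|$, and $|S_1|\ge L/4$ on (E1). We may therefore assume $Q\ge L\ell^4$. Put $\alpha=L/Q$, and work on (E1) and (E3).

**Step 1: a constraint on the solution.** Let $y_j$ equal $y$ on $S_j$ and zero elsewhere. Put $Y=\sum_j\|y_j\|^2$, so $KL/8\le Y\le2KL$.

The least-norm interpolant of sample $j$ has squared norm $\|y_j\|^2/\chi^2_{n-|S_j|+1}$. By (F2), w.h.p. all these denominators are at least $n-L-C\sqrt{n\ell}$. Comparing $X$ with these interpolants and using $\|\cdot\|_{1,2}^2\le n\|\cdot\|_F^2$ gives $\|X\|_{1,2}^2\le(1+C\ell\alpha)Y$.

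Set $\pi_i=\|X[i]\|/\|X\|_{1,2}$ and $\Gamma=\sum_i\pi_ia_ia_i^T$. For any vectors $v_j$ supported on $S_j$, we have $\langle y,v_j\rangle=\langle Ax_j,v_j\rangle$. Cauchy–Schwarz then gives

$$\Big(\sum_j\langle y,v_j\rangle\Big)^2\le(1+C\ell\alpha)\,Y\sum_jv_j^T\Gamma v_j. \tag{12}$$

**Step 2: the small weights carry mass.** If weights $\omega_i\in[0,\omega]$ sum to at most $k\omega$, and $v$ is supported on $S_j$, then (E3) gives

$$\sum_i\omega_i\langle a_i,v\rangle^2\le2L\omega\|v\|^2. \tag{13}$$

Let $T$ index the $k$ largest $\pi_i$, and put $\delta=\sum_{i\notin T}\pi_i$. Let $v_j$ be the projection of $y_j$ onto the vectors supported on $S_j$ and orthogonal to the $2k$ columns of largest weight. By (E3), $\langle y,v_j\rangle=\|v_j\|^2\ge\|y_j\|^2/4$.

The remaining weights are at most $\delta/k$ and sum to at most $\delta$. So (12) and (13) give $\delta\ge ck/L\ge c/\ell$. Consequently,

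$$\sum_{i\notin T}\pi_i^2\ge\frac c{N_X\ell^2}. \tag{14}$$

**Step 3: an upper bound on fluctuations.** Let $M_0=\sum_jy_jy_j^T$. Then

$$\mathbb E\|M_0\|_F^2\le3\sum_{j,j'}\mathbb E|S_j\cap S_{j'}|^2\le3KL^2+3K^2\Big(\frac{L^2}m+\frac{L^4}{m^2}\Big)\le9K^2L^2\alpha^2.$$

With probability at least $0.9$, we have $\|M_0\|_F\le10KL\alpha$. Since $M_0$ is independent of $A$, (F2) then gives w.h.p.

$$\sum_jy_j^T\Gamma y_j\le\max_ia_i^TM_0a_i\le Y+C\ell\alpha KL.$$

Let $P_j$ project onto the vectors supported on $S_j$ and orthogonal to $y$ and to all $a_i$, $i\in T$. Put $g_j=P_j\Gamma y_j$. By (13), $g_j^T\Gamma g_j\le(2L/k)\|g_j\|^2$. The vectors $v_j=y_j-\frac k{2L}g_j$ therefore satisfy

$$\langle y,v_j\rangle=\|y_j\|^2,\qquad v_j^T\Gamma v_j\le y_j^T\Gamma y_j-\frac k{2L}\|g_j\|^2.$$

Substituting in (12) yields

$$\sum_j\|g_j\|^2\le C\ell^2\alpha KL. \tag{15}$$

**Step 4: sparse weights must fluctuate.** Put $u_{ij}=\langle a_i,y_j\rangle$ and $N_0=\lfloor Q/\ell^4\rfloor$. We claim that w.h.p., for every set $T$ of $k$ features and every $N_0$-sparse vector $p$ vanishing on $T$,

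$$\sum_j\Big\|P_j\sum_ip_iu_{ij}a_i\Big\|^2\ge cKL^2\|p\|^2. \tag{16}$$

Arrange at least half of the samples into disjoint batches of size $K_0=\lfloor Q/(10L)\rfloor\ge\ell^4/20$. Call a row *private* if it occurs in only one sample of its batch. Each draw avoids all other draws in its batch with conditional probability at least $0.9$. So w.h.p. every batched sample has at least $L/2$ private rows, on which $y$ has squared norm at least $L/4$.

Condition on $y$ and the samples, and fix a batch. The covariance matrix of $(u_{ij})_j$ dominates $(L/4)I$, and its diagonal entries are at most $2L$. Hence w.h.p., for all features and all batches,

$$\sum_{j\in\text{batch}}u_{ij}^2\ge K_0L/8,\qquad u_{ij}^2\le CL\ell. \tag{17}$$

Let $E_j$ be the space of vectors supported on the private rows of sample $j$ and orthogonal to $y$. Within the batch, these spaces are orthogonal to each other and to every $y_{j'}$. The projections of the columns onto them are therefore independent Gaussians, independent of the batch's values $u_{ij}$.

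Fix $T$. Condition on these values $u_{ij}$, assumed to satisfy (17), and on the columns in $T$. In each $E_j$, choose a subspace of dimension $d=\lfloor L/4\rfloor$ orthogonal to those columns. It lies in the range of $P_j$. The batch's contribution to (16) thus dominates a quadratic form $F(p)$ distributed as

$$\sum_{j\in\text{batch}}\Big(\sum_ip_i^2u_{ij}^2\Big)\chi^2_{d,j},$$

with independent chi-square variables. By (17), $\mathbb EF(p)\ge cK_0L^2\|p\|^2$. By (17) and (F2),

$$\mathbb P\big(|F(p)-\mathbb EF(p)|>\tfrac14\mathbb EF(p)\big)\le2e^{-cK_0L/\ell}\le2e^{-c'Q/\ell}.$$

For each support, take a $1/4$-net of the unit sphere of the Euclidean norm $\sqrt{\mathbb EF}$, with at most $9^{N_0}$ points. The estimate on this net implies $F\ge\frac12\mathbb EF$ on that support. The number of net points, supports, sets $T$ and batches has logarithm at most $C(k+N_0)\ell\le CQ/\ell^3$. A union bound, followed by summation over the batches, proves (16).

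If $N_X>N_0$, we are done. Otherwise, apply (16) to the restriction of $\pi$ to $T^c$. With (14) and (15), this gives

$$\frac{cKL^2}{N_X\ell^2}\le C\ell^2\alpha KL,$$

so $N_X\ge cQ/\ell^4$. $\blacksquare$

## APPENDIX F: PROOF OF THEOREM 6

Fix a feature $i$. In this appendix, $x_j$, $r_j$ and $w_j$ refer to the LASSO on sample $j$ alone, with feature $i$ deleted. They are independent of $a_i$. By Appendix A.1, sample $j$ selects $i$ if $|\langle a_i,w_j\rangle|>\lambda$.

Call $j$ *regular* if

$$\frac{c\lambda}{B\sqrt{\log n}}\le\|w_j\|\le3\lambda,\qquad \|w_j\|_\infty\le\frac{C\lambda\ell^{3/2}}{\sqrt L}. \tag{18}$$

We show that each $j$ is regular with probability at least $1-Cn^{-2}$. The upper bound on $\|w_j\|$ is (6).

For the lower bound, define $y_j$ as in Appendix E. With the required probability, $\|y_j\|^2\ge L/8$ and $\|A^Ty_j\|_\infty\le4\sqrt{\log n}\,\|y_j\|$. Put $t=\min\{1,\lambda/(4\sqrt{\log n}\,\|y_j\|)\}$. Then

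$$t\|y_j\|^2=t\langle y_j,y-Ax_j\rangle+t\langle A^Ty_j,x_j\rangle\le\tfrac t2\|y_j\|^2+\tfrac12\|r_j\|^2+\lambda\|x_j\|_1.$$

By (5), $\frac t2\|y_j\|^2\le\langle y_j,w_j\rangle$. Hence $\|w_j\|\ge t\|y_j\|/2$, as required.

For the last bound in (18), fix $p\in S_j$ and lower its multiplicity to one. Adding the optimality inequalities of the two problems shows that the absolute residual at row $p$ cannot decrease. In the modified problem, the law of the data is invariant under rotations of the rows of multiplicity one, and there are at least $L/4$ such rows. The residual on them is thus spherically symmetric, with norm at most $3\lambda$ w.h.p. Its entry at $p$ is therefore at most $C\lambda\sqrt{\ell/L}$ in absolute value w.h.p. Multiplying by $d_j[p]\le C\ell$ and taking a union bound over $p$ proves (18).

By Markov's inequality, at least half of the samples are regular with probability at least $1-Cn^{-2}$.

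For $j'\ne j$, the set $S_{j'}$ is independent of $w_j$ and misses each row with probability at least $1/4$. The indicators of missed rows are negatively associated, so Chernoff's bound applies to their nonnegative weighted sums (Dubhashi & Ranjan, 1998). For regular $j$, it gives

$$\|w_j-w_{j'}\|^2\ge\sum_{p\notin S_{j'}}w_j[p]^2\ge\|w_j\|^2/8,$$

except with probability $\exp(-cL/(B^2\ell^4))\le e^{-5\ell}$. So w.h.p. this holds for all such pairs. On these events, (F3) gives

$$\mathbb E_{a_i}\max_{j\text{ regular}}\langle a_i,w_j\rangle\ge\frac{c\lambda}B\sqrt{\frac{\log(K/2)}{\log n}}.$$

The maximum is $3\lambda$-Lipschitz in $a_i$. For large $C_B$, (F1) shows that some sample selects $i$ with overall probability at least $0.99$.

It remains to exclude cancellation in the average. Almost surely, each LASSO solution is unique and has linearly independent active columns (Tibshirani, 2013). Given $A$ and the samples, fix the active sets and signs of all $K$ solutions. Then $Kx^B[i]$ is an affine function of $y$, whose linear part sends $a_i$ to the number of samples that select $i$. If this number is positive, the function vanishes only on a hyperplane. There are finitely many choices of active sets and signs, and $y$ has a density. So almost surely every feature selected by some sample belongs to the support of $x^B$. Summing over $i$ completes the proof. $\blacksquare$
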